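# Thresholded Union for Lifelong Linear Bandit: Minimax Regret without Task Diversity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ linear bandit tasks that are played one after another, each for $T$ rounds, on an ellipsoid in $\mathbb R^d$. Their parameters lie in an unknown $m$-dimensional subspace and are otherwise arbitrary. The best known regret bound contains a term of order $(NT)^{2/3}$, is vacuous for $T\le d^2$, and comes from an exponential-time algorithm. We show that the minimax regret is
$$\widetilde\Theta\big(\min\{NT,\ Nm\sqrt T+d\sqrt{mNT}\}\big)$$
for all $d,N,T$ and $m\le\min\{d,N\}$. Our algorithm runs in polynomial time. It needs no task diversity, no lower bound on the parameter norms, and no knowledge of $m$. It carries the threshold, union and refit scheme of cooperative sparse bandits over from coordinates to arbitrary directions. A server thresholds a small shared sketch and adds the surviving directions to a union, and every agent fits its parameter on that union. Although each direction is inaccurate, $\widetilde{\mathcal O}(m)$ of them suffice.

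## 1 Introduction

Recommendation and personalization systems meet their users in sequence, and what they learn from one user should help with the next. A standard model treats each user as a linear bandit task and assumes that all task parameters share a subspace of dimension $m\ll d$. A learner who knew the subspace would pay regret of order $m\sqrt T$ per task instead of $d\sqrt T$. The question is how much it costs to learn the subspace along the way.

Yang et al. [15] proved a lower bound of order $Nm\sqrt T+d\sqrt{mNT}$. Upper bounds close to it assume that the tasks are played concurrently [15, 16], or that they are *diverse*, meaning that every sufficiently long stretch of tasks excites the whole subspace [13]. For sequential tasks without diversity, the best result we know of is due to Duong, Wang and Zhang [5]:
$$\widetilde{\mathcal O}\big(Nm\sqrt T+N^{2/3}T^{2/3}d\,m^{1/3}+Nd^2+Tmd\big).\tag{1}$$
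Their algorithm runs exponential weights over a net of subspaces, takes $m$ as input, and assumes that the parameter norms are bounded away from zero. This leaves open whether the lower bound can be attained, and whether it can be attained efficiently.

We answer both questions using an idea of Barghi, Cheng and Maghsudi [3]. Their agents share one sparse parameter. Each thresholds a Lasso estimate, a server takes the union of the selected coordinates, and the agents refit on the union. Every false selection uses up a fixed amount of estimation error, so a threshold calibrated to the number of agents keeps the union small. In particular, the union does not have to be correct to be useful. We apply this principle to subspaces. Our contributions are the following.

- **The TUB Algorithm:** The Thresholded Union Bandit (TUB) algorithm does not refine an $m$-dimensional estimate. It collects crude directions, each of which corrects part of what the earlier ones missed. It runs in polynomial time, and its server stores $\widetilde{\mathcal O}(dm)$ numbers.
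- **Performance Evaluation:** TUB has expected regret $\widetilde{\mathcal O}(Nm\sqrt T+d\sqrt{mNT})$ for all parameter values (Theorem 1). This is optimal up to logarithmic factors whenever it is below the trivial order $NT$ (Theorem 3).
- **Unknown Rank:** A variant attains the same bound without knowing $m$ (Theorem 2).

### 1.1 Related Works

Two lines of research bear on this paper: representation learning in bandits, and sequential subspace estimation.

For concurrent tasks, Hu et al. [7] obtain regret $\widetilde{\mathcal O}(N\sqrt{dmT}+d\sqrt{mNT})$ on general action sets, and Yang et al. [16] match the lower bound on the unit ball. A concurrent learner samples all tasks before it commits on any, so it is never surprised by a new direction. For sequential tasks, Qin et al. [13] obtain $\widetilde{\mathcal O}(Nm\sqrt T+dm\sqrt{NT})$ under diversity. Azizi et al. [1] study a finite-armed analogue. Reference [5] is the closest to our setting. Exploring and then committing on an ellipsoid goes back to [14], and [18] handles an unknown parameter norm in a single task.

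Enlarging a subspace when a new task does not fit is a known strategy in lifelong supervised learning [2, 4] and adaptive matrix completion [9]. Those methods estimate the offending task accurately in all $d$ dimensions, which is impossible here when $T\ll d^2$. We pool weak evidence with a variant of Oja's rule [12], a relative of the noisy power method [6]. Adaptive measurements of this kind are known to help in bandit eigenvector problems and phase retrieval [8, 10]. A determinant was used to measure the progress of subspace tracking in [17]. Our analysis differs in that it allows an arbitrary sequence of vectors, with no eigengap or stationarity. From [3] we take the architecture and the way of counting false selections, but none of its theorems.

Section 2 states the problem and Section 3 the algorithms. Section 4 gives the guarantees, which Section 5 compares with earlier ones. The appendices contain the proofs.

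## 2 Problem Formulation

### 2.1 Model and Notation

Agents $i=1,\dots,N$ arrive in order and may exchange information through a server. Agent $i$ has an unknown parameter $\theta_i\in\mathbb R^d$ and plays $T$ rounds before the next agent arrives. In round $t$ it selects $A^i_t\in\mathcal A$ and observes
$$y^i_t=\langle A^i_t,\theta_i\rangle+\omega^i_t .$$
The numbers $d,N,T$ are known. The regret of agent $i$ and the total expected regret are
$$\mathrm{Reg}_i=\sum_{t=1}^T\max_{A\in\mathcal A}\langle A-A^i_t,\theta_i\rangle,\qquad \mathrm{Reg}=\mathbb E\sum_{i=1}^N\mathrm{Reg}_i .$$

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values. We set $\mathrm{vol}(X)=\det(XX^\top)^{1/2}$, which equals $1$ if $X$ has no rows. Throughout,
$$P=10dNT,\qquad \Lambda=\lceil 6\ln P\rceil\ge14,\qquad \delta=e^{-\Lambda}\le P^{-6}.$$
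The notations $\widetilde{\mathcal O}$ and $\widetilde\Theta$ hide powers of $\Lambda$.

### 2.2 Assumptions

**Assumption 1 (Ellipsoidal actions).** $\mathcal A=\{Ma:\|a\|\le1\}$ for a known invertible matrix $M$, and $|\langle A,\theta_i\rangle|\le1$ for all $A\in\mathcal A$ and all $i$.

Ellipsoids are also the action sets of [5, 13]. Replacing $\theta_i$ by $M^\top\theta_i$, we assume from now on that $\mathcal A$ is the unit ball and $\|\theta_i\|\le1$.

**Assumption 2 (Shared subspace).** All $\theta_i$ lie in a fixed, unknown subspace $\mathcal B$ of dimension at most $m$, where $m\ge1$.

Within $\mathcal B$, an adversary may choose $\theta_i$ after seeing everything that happened before agent $i$ arrived.

**Assumption 3 (Noise).** The variables $\omega^i_t$ are independent of each other and of the learner's randomization. They satisfy $\mathbb E e^{s\omega^i_t}\le e^{s^2/2}$ for all real $s$.

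In particular, they have mean zero and variance at most one.

## 3 Algorithm

The main component is an estimator that successive agents call. Its server holds a subspace $\mathcal S$, called the *union*, and a matrix $Y$, called the *sketch*. We write $R$ for the orthogonal projector onto $\mathcal S^\perp$. The sketch accumulates evidence about the residuals $R\theta_i$, and a direction is *promoted* into $\mathcal S$ when its singular value passes a threshold.

The estimator takes a rank bound $m$ and an integer budget $n$ with $4m\Lambda\le n\le T$. It uses the constants
$$k=m+2,\quad J=4m\Lambda,\quad \lambda^2=\frac{9d^2\Lambda}{n},\quad \gamma^2=\lambda^2+\frac{mN}{n},\quad c=\frac1{300}.$$
A *fresh vector* is an independent uniform draw from $[-1/P,1/P]^d$.

---

**Algorithm 1: Thresholded Union Estimator**

**Initialisation:** $\mathcal S=\{0\}$, $R=I$, and $Y\in\mathbb R^{d\times k}$ has fresh columns.

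**Agent, at each call:**

1. Play $n$ independent, uniformly random coordinate vectors $A_t$, and set $\tilde\theta=\frac dn\sum_t y_tA_t$. Repeat independently to obtain $\check\theta$.
2. Draw a Haar-distributed orthonormal basis $o_1,\dots,o_k$ of $\mathbb R^k$. Play each $Yo_j$ for $\lceil n/k\rceil$ rounds, with average reward $\bar y_j$. Set $z=\sum_j\bar y_jo_j$.
3. Play each vector of an orthonormal basis of $\mathcal S$ for $\lceil n/\dim\mathcal S\rceil$ rounds. Let $\bar\theta\in\mathcal S$ be the least squares estimate from these rounds, with $\bar\theta=0$ if $\mathcal S=\{0\}$.
4. Project $\bar\theta$ onto the ball of radius $\lambda$ around $\tilde\theta$, and then onto the unit ball. Return the result $\hat\theta$.

**Server, after each call:**

5. Set $\eta=c/(\gamma^2+\|R\tilde\theta\|^2)$ and $Y\leftarrow Y+\eta R\check\theta z^\top$.
6. While $\|Y\|>1$, take top left and right unit singular vectors $u,v$ of $Y$ and a fresh vector $g$, and set in this order
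$$\mathcal S\leftarrow\mathcal S+\mathrm{span}(u),\qquad R\leftarrow R-uu^\top,\qquad Y\leftarrow Y(I-vv^\top)+Rgv^\top .$$
If $\dim\mathcal S$ reaches $J$, *reset* by repeating the initialisation.

---

The identity $Y=RY$ always holds. Also $\|Y\|\le1$ at the start of every call, so the actions in step 2 are feasible. Since $k\le J\le n$, a call takes at most $6n$ rounds.

**Remark 1.** In [3] the threshold grows with the number of agents. Here the threshold is fixed and the step size shrinks with $N$ through $\gamma$. The purpose is the same: the noise of all agents together should cause only a few false selections.

### 3.1 Framework with Known Rank

A task with a small parameter norm needs more exploration, but each of its exploratory rounds costs less. We therefore run one estimator for each scale of the norm. Let
$$H=md^2+m^2N,\qquad G(m)=\Lambda^{5/2}\sqrt{NTH},\qquad n_0=\big\lceil4\Lambda^{3/2}\sqrt{TH/N}\,\big\rceil .$$
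Note that $n_0\ge4m\Lambda$. Put $n_\ell=2^\ell n_0$, and let $L$ be the number of integers $\ell\ge0$ with $16n_\ell\le T$. Then $L\le\min\{\Lambda,T\}$.

---

**Algorithm 2: Thresholded Union Bandit (TUB)**

**Initialisation:** For each $\ell<L$, create a copy of Algorithm 1 with budget $n_\ell$.

**Each agent $i$:** For $\ell=0,\dots,L-1$, call copy $\ell$ to obtain $\hat\theta_{i,\ell}$. As soon as $\|\hat\theta_{i,\ell}\|\ge2^{-\ell}$, stop and play $\hat\theta_{i,\ell}/\|\hat\theta_{i,\ell}\|$ in all remaining rounds. If this never happens, play the zero action in the remaining rounds.

---

### 3.2 Framework with Unknown Rank

Rank-adaptive TUB works in epochs with guesses $m'=1,2,4,\dots$. Each epoch starts Algorithm 2 anew, with $m'$ in place of $m$ and with the original $N$.

Every call is followed by an audit. The agent draws $A$ uniformly from $\{\pm d^{-1/2}\}^d$ and plays it in two batches of $n_\ell$ rounds, with average rewards $\bar y$ and $\bar y'$. It reports
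$$\hat q=T2^\ell d\,\big(\bar y-\langle A,\hat\theta_{i,\ell}\rangle\big)\big(\bar y'-\langle A,\hat\theta_{i,\ell}\rangle\big).$$
When an agent finishes, the epoch ends if the sum of all reports in the epoch exceeds $4C_1G(m')$, where $C_1=2\cdot10^6$.

A call and its audit take at most $8n_\ell$ rounds. Since $\sum_{\ell<L}8n_\ell\le T$, both versions fit within the horizon.

## 4 Performance Analysis

### 4.1 Known Rank

**Theorem 1.** *Under Assumptions 1–3, Algorithm 2 satisfies*
$$\mathrm{Reg}\le C\Lambda^{5/2}\big(Nm\sqrt T+d\sqrt{mNT}\big)$$
*for all $d,m,N,T\ge1$, where $C$ is an absolute constant.*

*Proof sketch.* The first three lemmas concern one copy of Algorithm 1 that is called at most $N$ times. Whether a call occurs, and its parameter $\theta\in\mathcal B$, may depend on the past. A *run* lasts from an initialisation until the next reset or the last call. Statements about a run are conditional on the history before its initialisation. For each call, let $\rho=R\theta$, with $R$ taken at the start of the call.

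- **Residual Energy:** Each call multiplies a volume associated with the sketch by roughly $1+\eta\|\rho\|^2$. Thresholding bounds this volume, and a promotion reduces it by at most a polynomial factor.

  **Lemma 1.** *In each run, $\mathbb E\sum_{\mathrm{calls}}\eta\|\rho\|^2\le7\Lambda J$.*

- **Size of the Union:** Each promotion either halves a determinant on $\mathcal B$ or uses up a fixed amount of noise energy. The second count is the counterpart of the false-selection count in [3].

  **Lemma 2.** *Each run ends in a reset with probability at most $1/2$.*

- **Cumulative Estimation Error:** Together, these facts give a guarantee for arbitrary sequences in $\mathcal B$.

  **Lemma 3.** *Over all calls, $\mathbb E\sum\|\hat\theta-\theta\|^2\le C_1\Lambda^3(md^2+m^2N)/n$.*

- **Regret of One Agent:** The curvature of the ball converts squared error into regret. Define $Q_i=T\sum_\ell2^\ell\|\hat\theta_{i,\ell}-\theta_i\|^2$, where the sum is over the copies that agent $i$ calls.

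  **Lemma 4.** *With or without audits, and whether or not the rank bound is valid, $\mathrm{Reg}_i\le128\Lambda n_0+Q_i$.*

Appendix A proves the lemmas, and Appendix B combines them. ∎

### 4.2 Unknown Rank

**Theorem 2.** *Under Assumptions 1–3, rank-adaptive TUB satisfies the bound of Theorem 1, with a larger absolute constant, without being given $m$.*

**Remark 2.** The audit spends its whole budget on one random direction. Spreading the budget over all coordinates would multiply the pure-noise part of its variance by $d$, which our bound could not absorb.

### 4.3 Optimality

**Theorem 3.** *Let $m\le\min\{d,N\}$ and let the noise be standard Gaussian. For every algorithm there is a fixed sequence of parameters satisfying Assumptions 1 and 2 such that*
$$\mathrm{Reg}\ge c_0\min\big\{NT,\ Nm\sqrt T+d\sqrt{mNT}\big\},$$
*where $c_0>0$ is an absolute constant.*

This is essentially the lower bound of [15]. We include the short derivation to cover every $T$. Since $\mathrm{Reg}\le2NT$ always holds, Theorems 1 and 3 determine the minimax regret up to a factor $\mathcal O(\Lambda^{5/2})$.

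## 5 Comparison of Results

The comparison is analytical, and we report no experiments. We omit logarithmic factors and take $m\le\min\{d,N\}$.

### 5.1 Single-Agent Algorithms

Agents that do not cooperate pay $N\min\{T,d\sqrt T\}$, and TUB is never worse in order. For $m^2\ll T\le d^2$, an isolated agent has linear regret. The average regret of TUB is sublinear in $T$ there as soon as $N\gg md^2/T$.

### 5.2 Multi-Task Algorithms

| Method | Needs diversity | Regret beyond $Nm\sqrt T$ | Bound reaches $m\sqrt T$ per task when |
|---|---|---|---|
| Qin et al. [13] | yes | $dm\sqrt{NT}$ | $N\ge d^2$ |
| Duong et al. [5] | no | $(NT)^{2/3}dm^{1/3}+Nd^2+Tmd$ | $T\ge d^4/m^2$ and $N\ge d^3\sqrt T/m^2$ |
| TUB | no | $d\sqrt{mNT}$ | $N\ge d^2/m$ |

TUB improves the second term of (1) by a factor $(NT/m)^{1/6}$ and removes the last two terms. It also improves the second term of the bound that assumes diversity by a factor $\sqrt m$.

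## 6 Conclusion

We determined, up to logarithmic factors, the minimax regret of sequential linear bandits on an ellipsoid with a shared subspace. A polynomial-time algorithm attains it without task diversity or knowledge of the rank. The analysis uses the curvature of the action set and an exactly shared subspace, and its constants are not optimized. General action sets and approximately shared subspaces remain open.

## References

[1] M. Azizi, T. Duong, Y. Abbasi-Yadkori, A. György, C. Vernade, and M. Ghavamzadeh, 'Non-stationary bandits and meta-learning with a small set of optimal arms', arXiv:2202.13001, (2022).

[2] M.-F. Balcan, A. Blum, and S. Vempala, 'Efficient representations for lifelong learning and autoencoding', *COLT*, (2015).

[3] H. Barghi, X. Cheng, and S. Maghsudi, 'Cooperative thresholded Lasso for sparse linear bandit', arXiv:2305.19161, (2023).

[4] X. Cao, W. Liu, and S. Vempala, 'Provable lifelong learning of representations', *AISTATS*, (2022).

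[5] T. Duong, Z. Wang, and C. Zhang, 'Beyond task diversity: Provable representation transfer for sequential multi-task linear bandits', *NeurIPS*, (2024).

[6] M. Hardt and E. Price, 'The noisy power method: A meta algorithm with applications', *NeurIPS*, (2014).

[7] J. Hu, X. Chen, C. Jin, L. Li, and L. Wang, 'Near-optimal representation learning for linear bandits and linear RL', *ICML*, (2021).

[8] B. Huang, K. Huang, S. Kakade, J. D. Lee, Q. Lei, R. Wang, and J. Yang, 'Optimal gradient-based algorithms for non-concave bandit optimization', *NeurIPS*, (2021).

[9] A. Krishnamurthy and A. Singh, 'Low-rank matrix and tensor completion via adaptive sampling', *NeurIPS*, (2013).

[10] T. Lattimore and B. Hao, 'Bandit phase retrieval', *NeurIPS*, (2021).

[11] T. Lattimore and C. Szepesvári, *Bandit Algorithms*, Cambridge University Press, 2020.

[12] E. Oja, 'Simplified neuron model as a principal component analyzer', *Journal of Mathematical Biology*, 15, (1982).

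[13] Y. Qin, T. Menara, S. Oymak, S. Ching, and F. Pasqualetti, 'Non-stationary representation learning in sequential linear bandits', *IEEE Open Journal of Control Systems*, 1, (2022).

[14] P. Rusmevichientong and J. N. Tsitsiklis, 'Linearly parameterized bandits', *Mathematics of Operations Research*, 35, (2010).

[15] J. Yang, W. Hu, J. D. Lee, and S. S. Du, 'Impact of representation learning in linear bandits', *ICLR*, (2021).

[16] J. Yang, Q. Lei, J. D. Lee, and S. S. Du, 'Nearly minimax algorithms for linear bandits with shared representation', arXiv preprint, (2022).

[17] D. Zhang and L. Balzano, 'Global convergence of a Grassmannian gradient descent algorithm for subspace estimation', *AISTATS*, (2016).

[18] R. Zhang, H. Hadiji, and R. Combes, 'Linear bandits on ellipsoids: Minimax optimal algorithms', *COLT*, (2025).

## Appendix A: Proof of Lemmas

### A.1 Preliminary Bounds

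Fix a call and condition on its past. Write
$$\tilde\theta=\theta+\tilde\xi,\qquad \check\theta=\theta+\xi,\qquad z=Y^\top\theta+\zeta=Y^\top\rho+\zeta .$$
The last equality uses $Y=RY$. The errors $\tilde\xi,\xi,\zeta$ are independent and centered.

In step 1, the second moment matrix of $d\,y_tA_t$ is diagonal with entries at most $2d$. Hence
$$\mathbb E\xi\xi^\top\preceq\frac{2d}nI,\qquad \mathbb E\|\xi\|^2\le\frac{2d^2}n .\tag{2}$$

Suppose coordinate $j$ is played $b_j$ times. Except with probability $2\delta$, the sum of its noises is at most $\sqrt{2b_j\Lambda}$ in absolute value. By Hoeffding's inequality, $|b_j/n-1/d|\le\sqrt{\Lambda/(2n)}$ except with probability $2\delta$. If both bounds hold for every $j$, then $\|\xi\|\le d\sqrt{2\Lambda/n}+d\sqrt{\Lambda/(2n)}\le\lambda$. Thus
$$\mathbb P(\|\xi\|>\lambda)\le4d\delta,\qquad \mathbb P(\|\tilde\xi\|>\lambda)\le4d\delta .\tag{3}$$

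In step 2, $\zeta=\sum_j\bar\omega_jo_j$, where the averaged noises $\bar\omega_j$ are independent of the Haar basis. Therefore $\zeta$ is rotation invariant, and
$$\mathbb E\|\zeta\|^2\le k^2/n,\qquad \mathbb P(\|\zeta\|^2>2k\Lambda)\le2k\delta .\tag{4}$$

A fresh vector $g$ and any fixed unit vector $p$ satisfy
$$\|g\|^2\le d/P^2\le1/1600,\qquad \mathbb P\big(|\langle g,p\rangle|<\delta/P^2\big)\le\delta .\tag{5}$$
The first bound uses $T\ge J\ge4$. For the second, some coordinate of $p$ has size at least $d^{-1/2}$, so $\langle g,p\rangle$ has density at most $P\sqrt d/2$.

Let $\mathcal E$ be the event that $\|\xi\|\le\lambda$, $\|\tilde\xi\|\le\lambda$ and $\|\zeta\|^2\le2k\Lambda$ at every call of a given run. Then $\mathbb P(\mathcal E^c)\le N(8d+2k)\delta\le P\delta$.

We always have $\eta\le c/\lambda^2\le T$. On $\mathcal E$, we also have $\|z\|\le1+\sqrt{3J/2}\le T$ and $\|\check\theta\|\le1+\lambda\le4d$. A promotion raises $\|Y\|$ by at most $1$. So on $\mathcal E$, throughout the run,
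$$\|Y\|\le1+4dT^2+J\le P^2 .\tag{6}$$

### A.2 Proof of Lemma 1

Let the columns of $U$ be an orthonormal basis of $R\mathcal B$, and let $w\le m$ be the dimension of this space. Put $X=U^\top Y\in\mathbb R^{w\times k}$. We track $\mathrm{vol}(X)$, which does not depend on the choice of $U$.

**Initial volume.** By the Cauchy–Binet formula, $\mathrm{vol}(X)$ is at least the absolute determinant of the first $w$ columns of $X$. This is the product of the distances of each column from the span of the preceding ones. Each distance is at least $|\langle g,p\rangle|$, where $g$ is the corresponding fresh vector and $p$ is a unit vector determined by the preceding columns. By (5), except with probability $m\delta$, the initial volume is at least $(\delta/P^2)^m\ge\delta^{2m}$.

**Effect of step 5.** Since $\rho\in R\mathcal B$, we have $Y^\top\rho=X^\top U^\top\rho$. With $h=U^\top(\rho+\xi)$, the updated matrix is
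$$X^+=X^\circ+\eta h\zeta^\top,\qquad X^\circ=(I+\eta h\rho^\top U)X .$$
The matrix determinant lemma gives
$$\mathrm{vol}(X^\circ)=|1+x|\,\mathrm{vol}(X),\qquad x=\eta\langle\rho,\rho+\xi\rangle .$$

Set $\kappa=\mathrm{vol}(X^\circ)/\mathrm{vol}(X^+)$, with $\kappa=1$ if $w=0$ or $\mathrm{vol}(X^\circ)=0$. We claim that
$$\mathbb E[\kappa\mid\text{past},\tilde\xi,\xi]\le1 .\tag{7}$$
Rotate $\mathbb R^w$ so that $h$ is a nonnegative multiple of the first coordinate vector. Then $X^+$ and $X^\circ$ differ only in their first row. Let $b$ be the first row of $X^\circ$, and let $\Pi$ project onto the orthogonal complement of the other rows. We obtain
$$\kappa=\frac{\|\Pi b\|}{\big\|\Pi b+\eta\|h\|\,\Pi\zeta\big\|}.$$
The range of $\Pi$ has dimension $k-w+1\ge3$, and $\Pi\zeta$ is rotation invariant within it. In dimension at least three, the function $y\mapsto1/\|y\|$ is superharmonic, so its average over a sphere is at most its value at the center. Conditioning on $\|\Pi\zeta\|$ proves (7).

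It follows that the product of the factors $\kappa$ over the run has expectation at most $1$. By Markov's inequality, it is at most $1/\delta$ except with probability $\delta$.

**Effect of a promotion.** Primes denote values after the promotion. If $w=0$, the volume remains $1$. Otherwise $w'\in\{w-1,w\}$. Put $Y_-=Y(I-vv^\top)$ and $D=U'^\top Y_-$.

We have $R'Y_-=Y_-$, and the columns of $R'U$ lie in the range of $U'$. Hence
$$U^\top Y_-=(U^\top R'U')D,\qquad \|U^\top R'U'\|\le1 .$$
Moreover, $U^\top Y_-$ differs from $X$ by a matrix of rank at most one. Therefore $\sigma_j(D)\ge\sigma_j(U^\top Y_-)\ge\sigma_{j+1}(X)$ for $j<w$. On $\mathcal E$, (6) gives
$$\prod_{j<w}\sigma_j(D)\ge\mathrm{vol}(X)/P^2 .\tag{8}$$

Since $Dv=0$, we have $X'X'^\top=DD^\top+(U'^\top g)(U'^\top g)^\top$. If $w'=w-1$, then $\mathrm{vol}(X')$ is at least the left side of (8). If $w'=w$, let $e$ be a unit eigenvector for the smallest eigenvalue of $DD^\top$. The identity $\det(K+yy^\top)=\det K+y^\top\mathrm{adj}(K)y$ gives
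$$\mathrm{vol}(X')\ge|\langle g,U'e\rangle|\prod_{j<w}\sigma_j(D).$$
The unit vector $U'e$ is determined before $g$ is drawn. By (5), on $\mathcal E$ and outside an event of probability $J\delta$, every promotion in the run multiplies the volume by at least $\delta/P^4\ge\delta^2$.

**Combining the effects.** The exceptional events, including $\mathcal E^c$, have total probability at most $(P+m+1+J)\delta\le2P\delta$. Suppose none of them occurs. Then $x\ge-\eta\|\xi\|^2/4\ge-1/2$ at each call. By (6), the final volume of the run, taken before any reset, is at most $P^{2m}\le\delta^{-m}$. Thus
$$\delta^{2m}\cdot\delta\cdot\delta^{2J}\prod_{\text{calls}}(1+x)\le\delta^{-m}.$$
Since $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$, we get $\sum(x-x^2)\le\Lambda(3m+1+2J)\le3\Lambda J$. On the exceptional events we use $x-x^2\le1/4$. Altogether,
$$\mathbb E\sum(x-x^2)\le3\Lambda J+1 .\tag{9}$$

Let $a=\eta\|\rho\|^2$. By (2) and $2d\eta/n\le c$,
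$$\mathbb E[x-x^2\mid\text{past},\tilde\xi]\ge a-a^2-ca .$$
If $\|\tilde\xi\|\le\lambda$, then $\|\rho\|^2\le2(\lambda^2+\|R\tilde\theta\|^2)$. Hence $a\le2c$, and the right side is at least $a/2$. Otherwise $a\le T$, and the right side is at least $a/2-T^2$. By (3) and (9),
$$\tfrac12\,\mathbb E\sum a\le3\Lambda J+1+4dNT^2\delta\le3\Lambda J+2 .$$
This proves the lemma. ∎

### A.3 Proof of Lemma 2

We maintain a decomposition $Y=R(F+Z)$ in which every column of $F$ lies in $\mathcal B$. Initially $F=0$ and $Z=Y$. At step 5, set
$$F\leftarrow F+\eta\theta z^\top,\qquad Z\leftarrow Z+\eta\xi z^\top .$$
At a promotion, set
$$F\leftarrow F(I-vv^\top),\qquad Z\leftarrow Z(I-vv^\top)+gv^\top .$$
The decomposition is preserved because $R'R=R'$ and $R'Y_-=Y_-$. Call a promotion *true* if $\|Zv\|\le1/3$ just before it, and *false* otherwise.

**True promotions.** Work on $\mathcal E$, where $\|F\|\le NT^2$. At a true promotion, put $f=Fv\in\mathcal B$. The vector $Yv=Rf+RZv$ has norm above $1$ and is annihilated by $R'$. Hence
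$$\|Rf\|\ge2/3,\qquad \|R'f\|\le1/3,\qquad \delta\|f\|^2\le1/9 .$$

Let $B$ be an orthonormal basis matrix of $\mathcal B$, and let $K=B^\top RB+\delta I$. Every promotion has $K'\preceq K$. At a true promotion, the quadratic form at $B^\top f$ falls from at least $4/9$ to at most $2/9$. So all eigenvalues of $K^{-1/2}K'K^{-1/2}$ are at most $1$, and one is at most $1/2$. It follows that $\det K'\le\frac12\det K$.

Since $\delta I\preceq K\preceq(1+\delta)I$, the number of true promotions is at most
$$m\log_2(1+1/\delta)\le2m\Lambda=J/2 .$$

**False promotions.** A promotion changes $\|Z\|_F^2$ by $\|g\|^2-\|Zv\|^2$, and a false one has $\|Zv\|^2>1/9$. At step 5, $\xi$ is centered and independent of $(\eta,z)$ given the past. By (2), (4) and $\|Y\|\le1$, the expected increase of $\|Z\|_F^2$, given the past and $\tilde\xi$, is at most
$$\eta^2\,\frac{2d^2}n\Big(\|\rho\|^2+\frac{k^2}n\Big).$$

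Let $\Phi$ be the number of false promotions. The run uses at most $k+J$ fresh vectors, and $\|Z\|_F^2$ stays nonnegative. Therefore
$$\frac{\mathbb E\Phi}9\le\frac{k+J}{1600}+\frac{2c}{9\Lambda}\,\mathbb E\sum\eta\|\rho\|^2+\frac{2c^2Nd^2k^2}{n^2\gamma^4}.$$
The first term is at most $J/800$. The second is at most $2cJ$ by Lemma 1. The third is at most $cJ$, because $n^2\gamma^4\ge36d^2\Lambda mN$ and $k\le3m$. With $c=1/300$, we get $\mathbb E\Phi\le J/8$.

A reset requires $J$ promotions, which on $\mathcal E$ forces $\Phi\ge J/2$. Its probability is thus at most $1/4+P\delta\le1/2$. ∎

### A.4 Proof of Lemma 3

Step 3 yields $\bar\theta-\theta=\nu-\rho$, where $\nu\in\mathcal S$ and $\mathbb E\|\nu\|^2\le J^2/n$. Suppose $\|\tilde\xi\|\le\lambda$. Then both balls in step 4 contain $\theta$, so
$$\|\hat\theta-\theta\|^2\le\min\{\|\nu\|^2+\|\rho\|^2,\ 4\lambda^2\}.\tag{10}$$
In this case we also have $c/\eta\le3\gamma^2+2\|\rho\|^2$, and hence
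$$\eta\|\rho\|^2\ge\frac{c\|\rho\|^2}{3\gamma^2+2\|\rho\|^2}\ge\frac{c}{11\gamma^2}\min\{\|\rho\|^2,4\lambda^2\}.$$
If $\|\tilde\xi\|>\lambda$, the squared error is still at most $4$.

By Lemma 2, the expected number of runs is at most two. Lemma 1 then gives $\mathbb E\sum\eta\|\rho\|^2\le14\Lambda J$ over all calls. Using (3),
$$\mathbb E\sum\|\hat\theta-\theta\|^2\le\frac{NJ^2}n+3300\gamma^2\cdot14\Lambda J+16dN\delta .$$
Finally, $NJ^2\le16\Lambda^2H$, $\gamma^2\Lambda J\le36\Lambda^3H/n$ and $16dN\delta\le1/n$. The total is at most $C_1\Lambda^3H/n$. ∎

### A.5 Proof of Lemma 4

If $L=0$, then $\mathrm{Reg}_i\le2T\le32n_0$. Otherwise, the first call and its audit cost at most $16n_0$. Consider a call at level $\ell$, and write $\theta=\theta_i$, $r=2^{-\ell}$ and $\varepsilon=\|\hat\theta-\theta\|^2$.

If $\|\hat\theta\|\ge r$, each remaining round costs
$$\|\theta\|-\frac{\langle\theta,\hat\theta\rangle}{\|\hat\theta\|}=\frac{\varepsilon-(\|\theta\|-\|\hat\theta\|)^2}{2\|\hat\theta\|}\le\frac{\varepsilon}{2r}.$$

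If $\|\hat\theta\|<r$, any action costs at most $2\|\theta\|\le2r+2\sqrt\varepsilon\le3r+\varepsilon/r$. The next stage is either the next call with its audit or, when $\ell=L-1$, the rest of the task. In both cases it lasts at most $\min\{32n_\ell,T\}$ rounds.

So the stage after call $\ell$ always costs at most $96n_0+T2^\ell\varepsilon$. Summing gives $\mathrm{Reg}_i\le(16+96L)n_0+Q_i\le128\Lambda n_0+Q_i$. ∎

## Appendix B: Proof of Theorems

### B.1 Proof of Theorem 1

Write $G=G(m)$. The definition of $n_0$ gives
$$128\Lambda Nn_0\le640\,G,\qquad \frac T{n_0}\le\frac{G}{4\Lambda^4H}.\tag{11}$$
Applying Lemma 3 to each copy,
$$\mathbb E\sum_iQ_i\le\sum_{\ell<L}T2^\ell\,\frac{C_1\Lambda^3H}{2^\ell n_0}\le\frac{C_1}4G .\tag{12}$$
Lemma 4 now yields $\mathrm{Reg}\le(640+C_1/4)G$. It remains to note that $\sqrt{NTH}\le Nm\sqrt T+d\sqrt{mNT}$. ∎

### B.2 Proof of Theorem 2

Fix an epoch with guess $m'$ and condition on the history before it. In this proof, $G$, $H$, $L$ and $n_\ell$ refer to $m'$, and sums run over the calls of the epoch. If $L=0$, the epoch never ends and costs at most $640G$ by Lemma 4 and (11). So assume $L\ge1$.

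**Moments of the reports.** For a call at level $\ell$, put $\varepsilon=\|\hat\theta-\theta\|^2$ and $q=T2^\ell\varepsilon$. The audit direction satisfies
$$\mathbb E\langle A,\theta-\hat\theta\rangle^2=\varepsilon/d,\qquad \mathbb E\langle A,\theta-\hat\theta\rangle^4\le3\varepsilon^2/d^2 .$$
The two batches have independent noise. Given everything before the audit, it follows that
$$\mathbb E\hat q=q,\qquad \mathbb E\hat q^2\le6q^2+2T^2d^2/n_0^2 .$$

The bounds (3) and (10) do not use the rank assumption. Together with (11), they show that
$$q\le36\Lambda Td^2/n_0\le9G/\Lambda^3$$
except with conditional probability $4d\delta$. In all cases $q\le4T^2$.

Put $\bar Q=\mathbb E\sum q$ and $V=L\,\mathbb E\sum\hat q^2$. There are at most $NL$ calls, so
$$V\le\frac{54G\bar Q}{\Lambda^2}+\frac{2NL^2T^2d^2}{n_0^2}+384\,dNL^2T^4\delta\le G\bar Q+G^2 .\tag{13}$$
The last step uses $\Lambda\ge14$, (11), $H^2\ge4d^2N$, $L\le\min\{\Lambda,T\}$ and $\delta\le P^{-6}$.

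**Cost of any epoch.** The reports made before the epoch's last agent sum to at most $4C_1G$. By the Cauchy–Schwarz inequality, the last agent's reports have expected sum at most $\sqrt V$. Hence
$$\bar Q=\mathbb E\sum\hat q\le4C_1G+\sqrt{G(\bar Q+G)}\le4C_1G+G+\bar Q/2 .$$
Thus $\bar Q\le(8C_1+2)G$. By Lemma 4 and (11), the epoch has expected regret $\mathcal O(G(m'))$, whether or not the guess is valid.

**Valid guesses are rarely abandoned.** If $m'\ge m$, then (12) gives $\bar Q\le C_1G/4$. By Markov's inequality, $\sum q>2C_1G$ has probability at most $1/8$.

The terms $\hat q-q$ are martingale differences, so $\mathbb E\big(\sum(\hat q-q)\big)^2\le V$. By (13) and Chebyshev's inequality, $\sum(\hat q-q)>2C_1G$ also has probability at most $1/8$. So the guess is doubled with probability at most $1/4$.

**Summing over epochs.** We have $\sqrt2\,G(m')\le G(2m')\le2G(m')$. Let $m^*<2m$ be the first guess that is at least $m$. The epochs up to $m^*$ cost $\mathcal O(G(m^*))$ in total. The later epochs cost $\mathcal O\big(G(m^*)\sum_{j\ge1}4^{-j}2^j\big)$. Since $G(m^*)\le2G(m)$, the theorem follows. ∎

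### B.3 Proof of Theorem 3

We use [11, Theorem 24.2]. It states that for any policy on the unit ball of $\mathbb R^p$, with standard Gaussian noise and horizon $h\ge p/2$, some $\theta$ with $\|\theta\|^2=p^2/(48h)$ causes expected regret at least $p\sqrt h/(16\sqrt3)$.

Given any $p\le d$ and $h\ge1$, apply this theorem to the first $\min\{p,\lfloor\sqrt h\rfloor\}$ coordinates, projecting the actions onto them. We obtain a parameter of norm at most one, supported on the first $p$ coordinates, with regret at least
$$\tfrac1{56}\min\{h,\ p\sqrt h\}.\tag{14}$$

Once the parameters of earlier agents are fixed, their observations act as internal randomization of the algorithm. We may therefore apply (14) to consecutive stretches of rounds, fixing one parameter at a time.

First, apply it to each agent with $p=m$ and $h=T$. All parameters lie in one $m$-dimensional subspace, and the regret is at least $\frac1{56}\min\{NT,Nm\sqrt T\}$.

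Second, form $m$ consecutive groups of $\lfloor N/m\rfloor$ agents, and give any remaining agents the parameter zero. Let each group share one parameter, and apply (14) with $p=d$ and $h=\lfloor N/m\rfloor T\ge NT/(2m)$. The parameters span at most $m$ dimensions, and the regret is at least $\frac1{112}\min\{NT,d\sqrt{mNT}\}$.

The larger of the two bounds proves the theorem with $c_0=1/224$. ∎
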